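# Limited-memory Krylov methods for Stieltjes matrix functions with mostly low-precision products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be Hermitian positive definite with a known spectral interval of condition number $\kappa$, and let $f$ be a Stieltjes function. Relaxed inexact Krylov methods compute $f(A)b$ to accuracy $\varepsilon$ from products that have, on average, of the order of $\log(1/\varepsilon)$ correct digits. We construct a nested restarted method that needs $O(\sqrt\kappa\log(1/\varepsilon))+E$ digits in total, where $E=\exp(O(\log^2\log(\kappa/\varepsilon)))$. Up to $E$ and a factor arbitrarily close to one, its number of products is that of the classical conjugate gradient bound. Its storage is $O(\log(\kappa/\varepsilon))$ digits per vector entry. When $E$ is negligible, for instance for $\varepsilon=\kappa^{-a}$ and $\kappa\to\infty$, a bounded average precision therefore suffices. In that regime, a shift-and-invert method with inner CG solves attains the order of complexity of multi-shift CG. We also treat preconditioned inner solves. The results are asymptotic, and the constants are large.

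## 1. Introduction

Krylov methods approximate $f(A)b$, for a large Hermitian matrix $A\in\mathbb C^{N\times N}$, by repeatedly applying an operator to a vector; see [2] for a survey. Often the operator is applied inexactly, at a cost that grows with the number of correct digits. This happens in variable-precision arithmetic. It also happens in outer-inner methods, where the operator is a shifted inverse and each application is an iterative solve.

Güttel and Schweitzer [8] compared outer-inner methods with polynomial methods under a memory constraint and found them uncompetitive. Their inexact shift-and-invert method takes of the order of $\kappa^{1/4}\log(1/\varepsilon)$ outer steps, and each digit of an inner solve costs of the order of $\kappa^{1/4}$ CG iterations. Even with relaxed tolerances, the average solve must deliver about half of the digits wanted in the result. A factor $\log(1/\varepsilon)$ is thus lost against multi-shift CG, and the outer basis must still be stored. They point to the combination of restarts and inexact solves as an open topic, and they leave preconditioned solves out of their comparison.

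The established techniques do not remove this factor.

- Relaxation [5, 8, 13, 15] starts with products of accuracy about $\varepsilon$ and loosens the tolerance as the iteration converges. Under geometric convergence this saves a constant factor.
- The finite-precision analysis of the Lanczos method [11] uses a precision of at least the order of $\log(1/\varepsilon)$ throughout. Basis compression [3] reduces the storage, but not the precision.
- Iterative refinement and nested iteration [6, 10] work well for one linear system. For a family of shifted systems, the recomputed residuals are no longer collinear. One must then refine each shift separately, or restore collinearity at the price of very large residuals [12].

This leads to the following question.

**How many digits, summed over all products, are needed to approximate $f(A)b$ when there is room for only a few full-precision vectors?**

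We use the following model. Let $B$ be Hermitian with spectrum in $[0,1]$. A *step of precision* $d\ge1$ forms, from vectors already available,

$$
w=\alpha_0Bv_0+\alpha_1v_1+\alpha_2v_2+\alpha_3v_3+e,\qquad \|e\|\le2^{-d}\sum_{j=0}^3|\alpha_j|\,\|v_j\|. \tag{1.1}
$$

Here $\|\cdot\|$ is the Euclidean norm. The error $e$ is unknown and may be chosen adversarially. The model covers inexact products as well as rounding in vector updates.

A *method* is a sequence of steps that starts from the read-only vector $b$. Its *work* is the sum of the precisions of its steps. Its *storage* is the largest sum of the precisions of the computed vectors held at one time. As in [8], we do not count scalar computations, which are independent of $N$, and we take them to be exact.

A Stieltjes function has the form

$$
f(z)=\int_0^\infty\frac{d\mu(t)}{z+t},
$$

where $\mu$ is a positive measure with $\int(1+t)^{-1}d\mu(t)<\infty$. Our main result is the following.

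**Theorem 1.1.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $f$ be a Stieltjes function and $0<\varepsilon\le1$. Let $A$ be Hermitian with spectrum in a known interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, where $\kappa=\lambda_{\max}/\lambda_{\min}\ge2$. Put*

$$
B=\frac{A-\lambda_{\min}I}{\lambda_{\max}-\lambda_{\min}},\qquad n_*=\tfrac12\sqrt\kappa\,\ln\frac4\varepsilon,\qquad \ell=\log_2\frac{2\kappa}\varepsilon,\qquad E=\ell^{\,C\log\ell}.
$$

*Then there is a method that returns $x$ with $\|f(A)b-x\|\le\varepsilon\|f(A)b\|$, for every $b$ and all errors allowed by (1.1), such that*

1. *it takes at most $(1+\delta)n_*+E$ steps, and all but $\delta n_*+E$ of them have precision at most $C$;*
2. *its work is at most $Cn_*+E$;*
3. *its storage is at most $C\ell$, spread over at most $C\log\ell$ vectors.*

The term $E$ is $o(\sqrt\kappa)$ if $\ell\le\exp(c\sqrt{\log\kappa})$ for a small constant $c>0$. For large $\kappa$, this range contains $\varepsilon=\kappa^{-a}$ and even $\varepsilon=\exp(-\log^a\kappa)$, for any fixed $a>0$. In this range the average precision is bounded independently of both $\varepsilon$ and $\kappa$. Most products are then too inaccurate to distinguish $\lambda_{\min}$ from zero. The order of the work is optimal for the class of Stieltjes functions, because about $n_*$ products can be necessary even when all of them are exact (Section 5).

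The construction draws on three earlier ideas. Croci and Rosilho de Souza [4] preserve the order of stabilized Runge–Kutta methods by computing the leading Taylor terms in high precision and the stabilizing remainder in low precision. Kiełbasiński [10] uses a cascade of doubling precisions for linear systems. Our filters are sharpened Fejér kernels in the sense of Kaiser and Hamming [9]. The new ingredient is a weighted error bound, Proposition 3.1, which makes the splitting stable under arbitrary errors and allows it to be nested with summable overhead.

Section 2 collects polynomial tools. Section 3 presents the method and proves Theorem 1.1 from a more general result. Section 4 treats outer-inner methods, and Section 5 contains lower bounds and a comparison. We conclude in Section 6.

## 2. Polynomial tools

For a polynomial $P$, let $\|P\|$ be its maximum modulus on $[0,1]$. We write $T_j$ and $U_j$ for the Chebyshev polynomials of the first and second kind, and put

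$$
T_j^*(y)=T_j(1-2y)=\cos j\theta,\qquad y=\sin^2(\theta/2).
$$

### 2.1. Direct evaluation

We use Clenshaw's identity. If $w_{K+1}=w_{K+2}=0$ and $w_k=g_k+2Hw_{k+1}-w_{k+2}$ for $k=K,\dots,0$, then

$$
w_k=\sum_{j=k}^KU_{j-k}(H)\,g_j. \tag{2.1}
$$

If $H$ is Hermitian and $\|H\|\le1$, every matrix $U_{j-k}(H)$ in this sum has norm at most $K+1$.

**Lemma 2.1.** *Let $\deg P<\nu$ and $2^d\ge16\nu^2$. With $\nu$ steps of precision $d$ and three auxiliary vectors, one can compute $P(B)v$ with error at most $16\nu^42^{-d}\|P\|\,\|v\|$.*

*Proof.* We may assume $\|P\|=\|v\|=1$. Write $P(y)=\sum_{k<\nu}c_kU_k(1-2y)$. The $U_k$ are orthonormal for a probability measure, so $|c_k|\le1$. For $k=\nu-1,\dots,0$ compute

$$
w_k=c_kv+2(I-2B)w_{k+1}-w_{k+2}+e_k.
$$

Suppose $\|w_j\|\le2\nu^2$ for all $j>k$. Then $\|e_j\|\le2^{-d}(1+14\nu^2)\le16\nu^22^{-d}\le1$ for all $j\ge k$, and (2.1) gives $\|w_k\|\le2\nu^2$. The bound on $e_j$ therefore holds for every $j$. Applying (2.1) with $k=0$ proves the claim. ∎

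We call this procedure *direct evaluation*.

### 2.2. Splitting a polynomial into cycles

**Lemma 2.2.** *Let $\deg P<\nu$ and $\|P\|\le1$. Let $\tau\ge1$ be an integer and $K=\lfloor(\nu-1)/\tau\rfloor$. There are polynomials $P_k$ of degree at most $\tau$ with*

$$
P=\sum_{k=0}^KU_k(T_\tau^*)\,P_k,\qquad \sum_{k=0}^K\|P_k\|\le4\nu.
$$

*Proof.* Write $P=\sum_jc_jT_j^*$, where $|c_j|\le2$ and $c_j=0$ for $j\ge\nu$. For $0\le r<\tau$,

$$
T^*_{k\tau+r}=U_k(T_\tau^*)\,T_r^*-U_{k-1}(T_\tau^*)\,T^*_{\tau-r},
$$

with $U_{-1}=0$. Indeed, both sides satisfy the same three-term recurrence in $k$, and they agree for $k=0,1$. Now take $P_k=\sum_{r<\tau}\bigl(c_{k\tau+r}T_r^*-c_{(k+1)\tau+r}T^*_{\tau-r}\bigr)$. ∎

Given $p\ge4$, let $\widehat R$ denote the Taylor polynomial of $R$ at $0$ of degree less than $p$. If $\deg R\le\tau$, Markov's inequality gives $\|R^{(p)}\|\le(2\tau^2)^p\|R\|$. Since $2^p\le p!$,

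$$
|R(y)-\widehat R(y)|\le(\tau^2y)^p\,\|R\|,\qquad 0\le y\le1. \tag{2.2}
$$

### 2.3. Flat filters

The normalized Fejér kernel is a polynomial in $y$:

$$
F_m(y)=\frac{\sin^2(m\theta/2)}{m^2\sin^2(\theta/2)}=\frac1{m^2}\sum_{j,k=1}^m\cos(j-k)\theta=\prod_{j=1}^{m-1}\Bigl(1-\frac y{\sin^2(\pi j/m)}\Bigr). \tag{2.3}
$$

On $[0,1]$ we have $0\le F_m\le\min\{1,(m^2y)^{-1}\}$. The inequality $1-\cos j\theta\le2j^2y$ gives $1-F_m\le m^2y/3$.

**Lemma 2.3.** *For integers $m\ge2$ and $p\ge1$ there is a polynomial $G$ of degree less than $4pm$ such that, on $[0,1]$,*

$$
0\le G\le1,\qquad y^jG(y)\le(4/m^2)^j\quad(0\le j\le2p),\qquad 1-G(y)\le(2m^2y)^p.
$$

*Proof.* Let

$$
G=\sum_{j=2p}^{4p-1}\binom{4p-1}jF_m^j(1-F_m)^{4p-1-j}.
$$

This is the probability of at least $2p$ successes in $4p-1$ independent trials with success probability $F_m$. Likewise, $1-G$ is the probability of at least $2p$ failures. The union bound gives $G\le(4F_m)^{2p}$ and $1-G\le(4(1-F_m))^{2p}$. Both probabilities are at most one, so the exponent $2p$ may be replaced by any smaller nonnegative exponent. The bounds on $F_m$ complete the proof. ∎

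## 3. Nested restarts with decreasing precision

By Lemma 2.2 and (2.1), a polynomial can be evaluated in cycles, each of which applies $T_\tau^*(B)$ once. We split $T_\tau^*$ into a Taylor polynomial and a remainder $(\tau^2y)^pY(y)$. Almost all products go into $Y(B)$, and we apply this factor at a lower precision.

The factor $(\tau^2B)^p$ is applied afterwards at the higher precision. It suppresses the errors near $y=0$. It amplifies them elsewhere, and a short filter keeps this amplification under control. Since $Y(B)$ is followed by the filter, it too has to be accurate only near $y=0$. The construction can therefore be repeated.

### 3.1. The method

Fix a power of two $p_0\ge2^{12}$ with $22/p_0^2\le\delta$. The *levels* are $p=p_0,2p_0,4p_0,\dots$. Put $\tau_{p_0}=1$ and

$$
\tau_p=p^{14}\tau_{p/2}\quad(p>p_0),\qquad d_p=34\,p\log_2p,\qquad \omega_p(y)=(\tau_p^2y)^p.
$$

For $p>p_0$, let $m_p=2p^{11}\tau_{p/2}$, and let $G_p$ be the filter of Lemma 2.3 with parameters $m_p$ and $p$. We have $2\tau_p/m_p=p^3$ and $2\tau_{p/2}/m_p=p^{-11}$. Hence Lemma 2.3 gives

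$$
\|G_p\omega_p\|\le p^{6p},\qquad \|G_p\omega_{p/2}\|\le p^{-11p},\qquad \|G_p\omega_p\omega_{p/2}\|\le p^{-5p},\qquad 1-G_p\le\omega_p. \tag{3.1}
$$

Since $p\ge2^{13}$, we also have

$$
6p^2m_p\le\tau_p\le p^{14\log_2p}\le(p/2)^{p/16}. \tag{3.2}
$$

The procedure $\mathrm{Eval}_p(P,\nu,v)$ accepts a vector $v$, an integer $\nu$ and a polynomial $P$ with

$$
\deg P<\nu,\qquad \|P\|\le1,\qquad \tau_p\le\nu\le p^{p/8}. \tag{3.3}
$$

For $p=p_0$ it is direct evaluation with precision $d_{p_0}$.

For $p>p_0$, abbreviate $\tau=\tau_p$, $\omega=\omega_p$ and $G=G_p$. Take $K$ and $P_k$ from Lemma 2.2, and put

$$
Y=\bigl(T_\tau^*-\widehat{T_\tau^*}\bigr)/\omega.
$$

This is a polynomial of degree less than $\tau$, and $\|Y\|\le1$ by (2.2). Starting from $w_{K+1}=w_{K+2}=0$, perform the following cycle for $k=K,\dots,0$, and return $w_0$.

1. Compute $z_k=\mathrm{Eval}_{p/2}(Y,\tau,w_{k+1})$. For $k=K$, skip the call and put $z_K=0$.
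2. Using three direct evaluations and one further step, all of precision $d_p$, compute

$$
w_k=(G\widehat P_k)(B)\,v+2(G\widehat{T_\tau^*})(B)\,w_{k+1}+2(G\omega)(B)\,z_k-w_{k+2}+a_k. \tag{3.4}
$$

Here $a_k$ is the error committed in part 2. By (3.2), the call in part 1 satisfies (3.3) at level $p/2$.

### 3.2. Error and cost

**Proposition 3.1.** *Under (3.3), the output $w$ of $\mathrm{Eval}_p(P,\nu,v)$ satisfies*

$$
w=P(B)v+r+\omega_p(B)s,\qquad \|r\|\le(2p)^{-14p}\|v\|,\qquad \max\{\|s\|,\|w\|\}\le p^{7p}\|v\|. \tag{3.5}
$$

*The procedure takes at most $\nu$ steps of precision $d_{p_0}$, and at most $64\nu/q^2$ steps of precision $d_q$ for each level $q$ with $p_0<q\le p$. It holds at most ten vectors per level.*

*Proof.* Let $\|v\|=1$. For $p=p_0$, Lemma 2.1 bounds the error by $16p^{p/2}p^{-34p}$, so (3.5) holds with $s=0$. Now let $p>p_0$, and assume the assertion for $p/2$.

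*The inner error.* Put $h_k=z_k-Y(B)w_{k+1}$. By induction, $h_k=r'+\omega_{p/2}(B)s'$, where

$$
\|r'\|\le p^{-7p}\|w_{k+1}\|,\qquad \max\{\|s'\|,\|z_k\|\}\le p^{4p}\|w_{k+1}\|.
$$

With (3.1) this gives

$$
\|G(B)h_k\|\le2p^{-7p}\|w_{k+1}\|,\qquad \|(G\omega)(B)h_k\|\le2p^{-p}\|w_{k+1}\|. \tag{3.6}
$$

*Stability.* Let $\Gamma=p^{6p}$ and $W=12\nu^2\Gamma$. Then $W\le p^{7p}$. By (2.2) and (3.1),

$$
\|G\widehat P_k\|\le2\Gamma\|P_k\|,\qquad \|G\widehat{T_\tau^*}\|\le2\Gamma.
$$

We show by downward induction that $\|w_k\|\le W$. Suppose this holds for all indices greater than $k$.

Consider one of the three direct evaluations in a cycle $j\ge k$. The norm of its polynomial times the norm of its vector is at most $p^{17p}$. The degree is less than $5pm_p$, and $5pm_p\le p^{p/16}$ by (3.2). Since $2^{-d_p}=p^{-34p}$, Lemma 2.1 bounds the error of this evaluation by $16p^{p/4}p^{-17p}$. The final step of the cycle adds an error of at most $11p^{-17p}$. Thus

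$$
\|a_j\|\le p^{-16p},\qquad j\ge k. \tag{3.7}
$$

Since $\widehat{T_\tau^*}+\omega Y=T_\tau^*$, equation (3.4) can be written as

$$
w_j=\bigl[(G\widehat P_j)(B)v+2(G\omega)(B)h_j+a_j\bigr]+2(GT_\tau^*)(B)\,w_{j+1}-w_{j+2}.
$$

The matrix $(GT_\tau^*)(B)$ is Hermitian and has norm at most one, and $K+1\le\nu$. By (2.1), Lemma 2.2, (3.6) and (3.7),

$$
\|w_k\|\le\nu\bigl(8\nu\Gamma+4\nu p^{-p}W+\nu\bigr)\le9\nu^2\Gamma+W/4=W.
$$

This completes the downward induction. In particular, (3.7) holds for all $j$.

*Accuracy.* We now write the same recurrence without the filter:

$$
w_k=\bigl[P_k(B)v+a_k+\omega(B)s_k\bigr]+2T_\tau^*(B)\,w_{k+1}-w_{k+2},
$$

where

$$
s_k=\frac{G\widehat P_k-P_k}{\omega}(B)\,v+2\,\frac{(G-1)T_\tau^*}{\omega}(B)\,w_{k+1}+2G(B)h_k.
$$

Both quotients are polynomials. By (2.2) and (3.1), their norms are at most $2\|P_k\|$ and $1$, respectively. Hence $\|s_k\|\le8\nu+2W+4p^{-7p}W\le3W$. Identity (2.1) and Lemma 2.2 give

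$$
w_0=P(B)v+\sum_kU_k(T_\tau^*(B))\,a_k+\omega(B)\sum_kU_k(T_\tau^*(B))\,s_k.
$$

The first sum has norm at most $\nu^2p^{-16p}\le(2p)^{-14p}$. The second has norm at most $3\nu^2W=36\nu^4\Gamma\le p^{7p}$. This proves (3.5).

*Cost.* Part 2 of a cycle takes at most $15pm_p+1\le32\tau/p^2$ steps. Since $(K+1)\tau\le2\nu$, there are at most $64\nu/p^2$ steps of precision $d_p$. The degree parameters of the $K$ inner calls add up to $K\tau\le\nu$, so the counts for the lower levels follow by induction.

A cycle holds only $w_{k+1}$, $w_{k+2}$, $z_k$, the three evaluated terms in (3.4), the auxiliary vectors of Lemma 2.1, and $w_k$. These are at most ten vectors. ∎

### 3.3. From polynomials to functions

Proposition 3.1 provides accuracy only near $y=0$. For the functions of interest, a polynomial of low degree takes care of the rest of the spectrum.

Let $\mathcal F$ be the set of functions $\varphi$ that are analytic for $\operatorname{Re}y>0$, continuous for $\operatorname{Re}y\ge0$, and satisfy $|\varphi|\le1$ there. It contains $e^{-ty}$ for $t\ge0$, and more generally the Laplace transform of every probability measure on $[0,\infty)$.

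**Lemma 3.2.** *Let $\varphi\in\mathcal F$, and let $p>p_0$ be a level. There is a polynomial $R$ of degree less than $\tau_p$ with $|(1-G_p)\varphi-R|\le p^{-2p}$ on $[0,1]$.*

*Proof.* Put $m'=5pm_p$, $\Omega=F_{m'}^{\,p}$ and $y_1=\sin^2(\pi/m')$. By (2.3), the zeros of $F_{m'}$ are positive and $y_1$ is a double zero. Thus $|\Omega(it)|\ge(1+t^2/y_1^2)^p$ for real $t$.

Let $Q$ be the Hermite interpolant of $y^p\varphi(y)$ at the zeros of $\Omega$. For $0<y\le1$, Hermite's formula gives

$$
y^p\varphi(y)-Q(y)=\frac1{2\pi i}\oint\frac{\Omega(y)}{\Omega(\zeta)}\,\frac{\zeta^p\varphi(\zeta)}{\zeta-y}\,d\zeta,
$$

where the contour bounds a large half-disc $\{|\zeta|<\rho,\ \operatorname{Re}\zeta>0\}$. The contribution of the arc tends to zero as $\rho\to\infty$, because $\deg\Omega>p$. Using $|\Omega(y)|\le1$ and $|it-y|\ge|t|$, we obtain

$$
|y^p\varphi(y)-Q(y)|\le\frac1\pi\int_0^\infty\frac{t^{p-1}\,dt}{(1+t^2/y_1^2)^p}\le y_1^p\le(\pi/m')^{2p}.
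$$

By continuity this also holds at $y=0$.

By Lemma 2.3, $S=(1-G_p)/y^p$ is a polynomial with $\|S\|\le(2m_p^2)^p$. Take $R=SQ$. Its error is at most $(2\pi^2/(25p^2))^p\le p^{-2p}$, and its degree is less than $4pm_p+5p^2m_p\le\tau_p$. ∎

We can now show that any bounded polynomial approximation of a function in $\mathcal F$ can be matched with mostly low-precision steps.

**Theorem 3.3.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $\varphi\in\mathcal F$, let $P$ be a polynomial of degree at most $n$ with $\|P\|\le2$, and let $0<\varepsilon\le1$. Put $\ell=\log_2(4(n+1)/\varepsilon)$ and $E=\ell^{\,C\log\ell}$. There is a method that returns $x$ with*

$$
\|\varphi(B)b-x\|\le\|\varphi(B)b-P(B)b\|+\varepsilon\|b\|
$$

*for every Hermitian $B$ with spectrum in $[0,1]$, every $b$, and all errors allowed by (1.1). It satisfies items 1–3 of Theorem 1.1 with $n$ in place of $n_*$.*

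*Proof.* Let $\|b\|=1$. Let $p>p_0$ be the smallest level with $(p/2)^{p/16}\ge(n+1)/\varepsilon$, and put $\nu=\max\{n+1,\tau_{p/2}\}$. Compute

$$
w=\mathrm{Eval}_{p/2}(P/2,\nu,b),\qquad x=2G_p(B)w+R(B)b+a,
$$

with $R$ from Lemma 3.2. The vector $x$ is formed by two direct evaluations and one further step, all of precision $d_p$, and $a$ is their error. We have $\|w\|\le p^{4p}$ and $\|R\|\le2$, and both degrees are less than $\tau_p\le p^{p/16}$. As in (3.7), it follows that $\|a\|\le p^{-16p}$.

The error of $x$ is

$$
\varphi(B)b-x=G_p(B)(\varphi-P)(B)b+\bigl((1-G_p)\varphi-R\bigr)(B)b+G_p(B)\bigl(P(B)b-2w\bigr)-a.
$$

The first term has norm at most $\|(\varphi-P)(B)b\|$, and the second at most $p^{-2p}$. By Proposition 3.1 and (3.1), the third has norm at most $4p^{-7p}$, exactly as in (3.6). The last three terms together are therefore bounded by $p^{-p}\le\varepsilon$.

By minimality, $p\log p=O(\ell)$, with a constant depending only on $\delta$. Hence $d_p=O(\ell)$, and $\tau_p\le\ell^{\,O(\log\ell)}$ by (3.2). Also $\nu\le n+1+\tau_p$.

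There are at most $\nu$ steps of precision $d_{p_0}$. Summing over the levels $q>p_0$, the number of other steps is at most

$$
\sum_q\frac{64\nu}{q^2}+2\tau_p+1\le\delta\nu+2\tau_p+1.
$$

The work is at most

$$
\Bigl(d_{p_0}+\sum_q\frac{64d_q}{q^2}\Bigr)\nu+(2\tau_p+1)d_p.
$$

This series converges, since $d_q/q^2=34(\log_2q)/q$ and $q$ runs through powers of two. Finally, there are $O(\log\ell)$ levels, and the storage is at most $10\sum_{q\le p}d_q\le20d_p$. ∎

### 3.4. Stieltjes functions

**Corollary 3.4.** *Let $\gamma\ge2$ and $0<\varepsilon\le1$. Let $\sigma$ be a finite positive measure on $[0,\gamma-1]$, and put*

$$
\varphi(y)=\int\frac{d\sigma(s)}{1+sy}.
$$

*For Hermitian $B$ with spectrum in $[0,1]$, the vector $\varphi(B)b$ can be computed with relative error at most $\varepsilon$, within the bounds of Theorem 1.1 with $\gamma$ in place of $\kappa$.*

*Proof.* We may assume $\varphi(0)=1$. Then $\varphi\in\mathcal F$, and $\varphi\ge1/\gamma$ on $[0,1]$. Let $n+1=\lceil\frac12\sqrt\gamma\ln(4/\varepsilon)\rceil$ and

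$$
P(y)=\int\Bigl(1-\frac{T^*_{n+1}(y)}{T^*_{n+1}(-1/s)}\Bigr)\frac{d\sigma(s)}{1+sy},
$$

where the quotient is read as zero for $s=0$. This is a polynomial of degree at most $n$. Since

$$
T^*_{n+1}(-1/s)\ge T_{n+1}\Bigl(\frac{\gamma+1}{\gamma-1}\Bigr)\ge\tfrac12e^{2(n+1)/\sqrt\gamma}\ge\frac2\varepsilon,
$$

we have $|\varphi-P|\le\frac\varepsilon2\varphi$ on $[0,1]$. In particular $\|P\|\le2$. Apply Theorem 3.3 with tolerance $\varepsilon/(2\gamma)$. Its parameter $\ell$ is then $O(\log(2\gamma/\varepsilon))$. ∎

*Proof of Theorem 1.1.* With $z=\lambda_{\min}+(\lambda_{\max}-\lambda_{\min})y$ we have

$$
\frac1{z+t}=\frac1{\lambda_{\min}+t}\cdot\frac1{1+sy},\qquad s=\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\min}+t}\le\kappa-1.
$$

So Corollary 3.4 applies with $\gamma=\kappa$. ∎

## 4. Outer-inner rational Krylov methods

In this section arithmetic is exact, and all errors come from stopping inner iterations early. We scale $A$ so that its spectrum lies in $[1,\kappa]$, with $\kappa\ge2$ known. We fix $\delta=1/2$, take $0<\varepsilon\le1$, and keep the notation $\ell=\log_2(2\kappa/\varepsilon)$ and $E=\ell^{\,C\log\ell}$.

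### 4.1. The cost of a digit

Let $\xi\ge0$ and $A_\xi=A+\xi I$. Let $M$ be a positive definite preconditioner such that the ratio of the extreme eigenvalues of $M^{-1}A_\xi$ is at most a known number $\chi$. After $j$ preconditioned CG iterations for $A_\xi u=v$, started from zero,

$$
\|u-u_j\|_{A_\xi}\le2e^{-2j/\sqrt\chi}\|u\|_{A_\xi};
$$

see [14]. Put $B=(1+\xi)A_\xi^{-1}$. Since $A_\xi\succeq(1+\xi)I$, it follows that

$$
\|Bv-(1+\xi)u_j\|\le2e^{-2j/\sqrt\chi}\|v\|. \tag{4.1}
$$

A step of precision $d$ with this $B$ thus costs at most $\lceil d\sqrt\chi\rceil\le2d\sqrt\chi$ inner iterations. The total number of inner iterations is at most $2\sqrt\chi$ times the work.

### 4.2. Shift-and-invert

**Theorem 4.1.** *Let $f$ be a Stieltjes function, let $\xi=\sqrt\kappa$, and let $M$ and $\chi$ be as above. Then $f(A)b$ can be computed with relative error at most $\varepsilon$ using $O(\log\ell)$ vectors and*

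$$
O\Bigl(\sqrt\chi\,\bigl(\kappa^{1/4}\log(2/\varepsilon)+E\bigr)\Bigr)
$$

*inner iterations with $A+\xi I$. Without preconditioning, this amounts to $O(\sqrt\kappa\log(2/\varepsilon)+\kappa^{1/4}E)$ products with $A$.*

*Proof.* The spectrum of $B$ lies in $[1/\xi,1]$. With $y=(1+\xi)/(z+\xi)$,

$$
\frac1{z+t}=\frac y{(1+t)+(\xi-t)(1-y)}=\frac y{(\xi+t/\xi)+(t-\xi)(y-1/\xi)}.
$$

Use the first form for $t\le\xi$ and the second for $t>\xi$. This gives

$$
f(A)=\Phi B,\qquad \Phi=\varphi_1(I-B)+\varphi_2(B-I/\xi).
$$

Both $\varphi_1$ and $\varphi_2$ have the form required in Corollary 3.4 with $\gamma=1+\xi$, because $(\xi-t)/(1+t)\le\xi$ and $(t-\xi)/(\xi+t/\xi)\le\xi$.

First compute $c$ with $\|c-Bb\|\le\varepsilon\|b\|/(4\kappa^2)$. This takes one step of precision $O(\ell)$. Since $\|\Phi\|\le\kappa f(1)$ and $f(\kappa)\ge f(1)/\kappa$,

$$
\|\Phi c-\Phi Bb\|\le\tfrac\varepsilon4\|f(A)b\|. \tag{4.2}
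$$

Now apply each of the two terms of $\Phi$ to $c$ with relative error $\varepsilon/4$, and add the results. The terms commute and are positive semidefinite, so each of the two errors is at most $\frac\varepsilon4\|\Phi c\|\le\frac{5\varepsilon}{16}\|f(A)b\|$. Together with (4.2), this gives the required accuracy.

The cost follows from Corollary 3.4 and (4.1). For $M=I$ we may take $\chi=(\kappa+\xi)/(1+\xi)=\sqrt\kappa$. ∎

### 4.3. A preconditioner for $A$ alone

Suppose now that only $A$ itself has a preconditioner, as in an inexact extended Krylov method. We treat the large shifts without the preconditioner and the small ones with it. A division of this kind is used in [1].

**Theorem 4.2.** *Let $f$ be a Stieltjes function, and let $M\preceq A\preceq\chi M$ with $1\le\chi\le\kappa$ known. Then $f(A)b$ can be computed with relative error at most $\varepsilon$ using $O(\log\ell)$ vectors and*

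$$
O\bigl((\kappa\chi)^{1/4}\log(2/\varepsilon)+\sqrt\chi\,E\bigr)
$$

*products with $A$ and $M^{-1}$.*

*Proof.* Let $L=\sqrt{\kappa/\chi}$. Split $f=f_1+f_2$ by restricting $\mu$ to $[0,L)$ and $[L,\infty)$. Then $\|f_i(A)b\|\le\|f(A)b\|$ for $i=1,2$.

For $f_2$, the substitution in the proof of Theorem 1.1 gives $s\le\kappa/L$. Corollary 3.4 with $\gamma=1+\kappa/L$ and exact products reaches relative error $\varepsilon/4$ with $O(\sqrt{\kappa/L}\,\log(2/\varepsilon)+E)$ products.

For $f_1$, take $B=A^{-1}$. Then $f_1(A)=\Phi B$, where

$$
\Phi=\int_{[0,L)}(I+tB)^{-1}d\mu(t),\qquad \|\Phi\|\le\kappa f(1).
$$

Compute $c\approx Bb$ as before, so that (4.2) holds. Then apply Corollary 3.4 to $\Phi c$, with $\gamma=1+L$ and tolerance $\varepsilon/4$. By (4.1) with $\xi=0$, this costs $O(\sqrt\chi\,(\sqrt L\log(2/\varepsilon)+E))$ inner iterations.

The three errors add up to at most $\varepsilon\|f(A)b\|$, and $\sqrt{\kappa/L}=\sqrt{\chi L}=(\kappa\chi)^{1/4}$. ∎

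## 5. Lower bounds and comparison of the methods

### 5.1. Lower bounds

The Chebyshev bound for CG is sharp [7]. For every $k\ge1$ there are a Hermitian $A$ with spectrum in $[1,\kappa]$ and a vector $u\ne0$ such that

$$
\|r(A)u\|\ge\|u\|\Big/T_k\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)
$$

for all polynomials $r$ of degree at most $k$ with $r(0)=1$. Take $f(z)=1/z$ and $b=Au$. It follows that any method needs at least $\frac12(\sqrt\kappa-1)\ln(1/\varepsilon)-1$ steps in the worst case, even if all its steps are exact.

Thus, when $E$ is negligible and $\varepsilon\le1/2$, the work in Theorem 1.1 has optimal order for the class of Stieltjes functions. If moreover $\kappa\to\infty$ and $\varepsilon\to0$, the number of steps is optimal up to a factor $1+\delta+o(1)$.

The leading term of Theorem 4.2 is also optimal among Krylov-type methods.

**Proposition 5.1.** *Let $f(z)=z^{-1/2}$, $2\le\chi\le\kappa$ and $n\ge0$. There are $A$, $M$ and $b$, with $I\preceq A\preceq\kappa I$ and $M\preceq A\preceq\chi M$, for which the following holds. Every vector obtained from $b$ by linear combinations and at most $n$ products with $A$, $M$ or $M^{-1}$ approximates $f(A)b$ with relative error at least*

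$$
\frac{\exp\bigl(-15(n+1)(\kappa\chi)^{-1/4}\bigr)}{14\kappa\sqrt{2n+3}}.
$$

*In particular, there is an absolute constant $C'$ such that $\Omega((\kappa\chi)^{1/4}\log(1/\varepsilon))$ products are necessary when $\varepsilon\le\kappa^{-C'}$.*

*Proof.* Put $a=1-1/\chi$, $\alpha=1/\chi$, $\beta=\kappa-a$ and $h=\sqrt{\alpha\beta}$. Define

$$
\psi(x)=1-\frac{2(x-h)^2}{x(\sqrt\beta-\sqrt\alpha)^2},\qquad Q=T_{n+1}\circ\psi.
$$

On $[\alpha,\beta]$, the function $\psi$ rises from $-1$ to $1$ and returns to $-1$. Hence $Q$ takes the values $\pm1$ alternately at $2n+3$ points $x_i\in[\alpha,\beta]$.

Let $M=\operatorname{diag}(x_i)$ and $A=M+aI$, and let $b$ be the normalized vector of ones. The matrix inequalities hold, and $\|f(A)b\|\le1$. Every admissible vector equals $r(M)b$ for a Laurent polynomial $r$ with exponents in $[-n,n]$. We may take $r$ real.

With $d\mu(t)=dt/(\pi\sqrt t)$, the function

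$$
r_0(x)=\int_0^\infty\Bigl(1-\frac{Q(x)}{Q(-t-a)}\Bigr)\frac{d\mu(t)}{x+a+t}
$$

is a Laurent polynomial with exponents in $[-n-1,n]$. Since $Q(-t-a)>1$, the numbers $f(x_i+a)-r_0(x_i)$ alternate in sign, and their moduli are at least

$$
\Delta=\int_0^\infty\frac{d\mu(t)}{Q(-t-a)(\kappa+t)}.
$$

Suppose $|f(x_i+a)-r(x_i)|<\Delta$ for all $i$. Then $x^{n+1}(r-r_0)$ is a polynomial of degree at most $2n+1$ with $2n+2$ sign changes, which is impossible. So the error is at least $\Delta/\sqrt{2n+3}$.

It remains to estimate $\Delta$. We have $2^{-1/2}\le h\le\sqrt\kappa$ and $\beta/\alpha\ge\max\{3,\kappa\chi/2\}$, and hence $(\sqrt\beta-\sqrt\alpha)^2\ge\beta/6$. For $t\in[h,2h]$ we have $t+a\in[h,4h]$, so that

$$
\psi(-t-a)\le1+75\sqrt{\alpha/\beta}.
$$

Using $T_k(1+w)\le e^{k\sqrt{2w}}$, we get $Q(-t-a)\le\exp(15(n+1)(\kappa\chi)^{-1/4})$ on this interval. There we also have $\kappa+t\le3\kappa$, and $\mu([h,2h])>3/14$. This gives the stated bound. The last assertion follows by taking logarithms. ∎

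### 5.2. Comparison

Table 5.1 lists the orders of the worst-case upper bounds. We assume that $\varepsilon\le1/\kappa$, so that $\ell$ is comparable to $\log(1/\varepsilon)$, and that the terms containing $E$ are negligible. In the last row, this holds if $\ell\le\exp(c\sqrt{\log(\kappa/\chi)})$ for a small constant $c>0$. The relaxed methods use the geometric tolerance rule of [8].

| Method | Products with $A$ | Stored vectors |
|---|---|---|
| Multi-shift CG | $\sqrt\kappa\,\ell$ | $\ell\log\kappa$ |
| Relaxed shift-and-invert, inner CG | $\sqrt\kappa\,\ell^2$ | $\kappa^{1/4}\ell$ |
| Theorem 4.1, inner CG | $\sqrt\kappa\,\ell$ | $\log\ell$ |
| Relaxed extended Krylov, preconditioned | $\kappa^{1/4}\chi^{1/2}\ell^2$ | $\kappa^{1/4}\ell$ |
| Theorem 4.2, preconditioned | $(\kappa\chi)^{1/4}\ell$ | $\log\ell$ |

*Table 5.1. Orders of cost and memory for a Stieltjes function.*

In this regime, the factor $\ell$ that separates outer-inner methods from multi-shift CG is not an inherent cost of inexact solves.

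The last row also quantifies the value of a preconditioner that is available only through products. Suppose it reduces the CG bound by the factor $\sqrt{\kappa/\chi}$. Under the assumptions of Proposition 5.1, and with $E$ negligible, it then reduces the order of the optimal worst-case Krylov cost for $A^{-1/2}b$ by the square root of that factor.

## 6. Conclusions

Up to an additive term that is quasi-polynomial in $\log(\kappa/\varepsilon)$, a Stieltjes function of a Hermitian positive definite matrix can be applied at the CG rate with a bounded number of digits per product on average. The storage is that of a bounded number of vectors of precision $\log(\kappa/\varepsilon)$. The precision is not lowered monotonically, as in relaxation. High precision recurs throughout the run, in short bursts that become rarer as the precision grows.

The method needs a spectral interval and uses no inner products, so it does not exploit favourable eigenvalue distributions. Its parameters were chosen to keep the proof short, and they are far too large for practical use. It remains open how small the constants can be made, and whether $E$ can be replaced by a polynomial in $\ell$ without increasing the storage.
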